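# Superlinear maximum likelihood estimation of Gaussian mixture models on every sample, without matrix operations

Claude

*Autonomous unpublished manuscript*

**Abstract** Nguyen and McLachlan (2015) gave a minorization–maximization (MM) algorithm for Gaussian mixture models that avoids matrix operations, and proved that its limit points, if any, are stationary. We combine penalized versions of their updates with an extrapolation step, and obtain an algorithm that is still deterministic, monotone, and free of matrix operations. For every sample, initial value, and positive lower bound on the variances, its iterates converge to a local maximizer of the likelihood. Accuracy $\epsilon$ is reached in $O(\log\log(1/\epsilon))$ passes through the data as $\epsilon\to0$. Without a bound on the variances, the same holds unless the likelihood diverges. No condition is placed on the limit: it may have a singular information matrix, coincident components, or zero weights, and it need not be isolated. We also show that neither the original MM algorithm nor the expectation–maximization algorithm has these properties, even when started at random.

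**Keywords** Gaussian mixture model · Minorization–maximization algorithm · Superlinear convergence · Singular information matrix

**Mathematics Subject Classification** 65C60 · 62H30 · 65K05

## 1 Introduction

Gaussian mixture models (GMMs) are a standard basis for clustering and density estimation; see McLachlan and Peel (2000). A $g$-component GMM on $\mathbb R^d$ has density

$$\sum_{i=1}^g\pi_i\,\phi_d(x;\mu_i,\Sigma_i),$$

where the weights $\pi_i$ sum to one and $\phi_d(\cdot;\mu,\Sigma)$ is the Gaussian density with mean $\mu$ and covariance matrix $\Sigma$. Maximum likelihood (ML) estimates are usually computed by the expectation–maximization (EM) algorithm of Dempster et al. (1977).

Nguyen and McLachlan (2015) wrote each component as a product of univariate regression densities. Using a minorizer of Becker et al. (1997), they derived a minorization–maximization (MM) algorithm that needs no matrix operations. Their Theorems 2 and 3 state that the algorithm is monotone and that each of its limit points is stationary. These results do not guarantee that a limit exists or that it is a maximizer, and they give no rate.

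Later work addresses these questions in part. The Łojasiewicz inequality yields convergence of whole MM sequences under coercivity and regularity conditions; see Lange et al. (2021). The resulting rates are in general only polynomial, and Dwivedi et al. (2020) showed that EM can be sublinear for over-specified mixtures. At the population level and with known variances, Jin et al. (2016) proved that a first-order variant of EM almost surely avoids strict saddle points, and Balanov and Bendory (2026) proved global convergence of EM in one dimension.

Faster algorithms for GMMs include those of Jamshidian and Jennrich (1997) and Sembach et al. (2022). The superlinear theory for Newton-type methods requires a nonsingular Hessian, or at least quadratic growth (Rebjock and Boumal 2023). In singular problems, Davis et al. (2024) obtained a nearly linear local rate under fourth-order growth, and Wang et al. (2026) obtained local linear convergence for overparameterized GMMs. Superlinear local rates are available from higher-order derivatives, for uniformly convex functions (Doikov and Nesterov 2022) and for isolated roots of polynomial systems (Leykin et al. 2006). We know of no algorithm for GMMs that has been proved to converge even linearly on every sample.

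In this article, we construct a deterministic, monotone algorithm without matrix operations whose error after $m$ passes through the data is at most $C\exp(-\rho^m)$, for some $\rho>1$. This holds for every sample and initial value, provided that the variances are bounded below or the likelihood does not diverge. The limit is a local maximizer.

The algorithm follows a curve of penalized estimates as the penalty tends to zero. Extrapolating such a curve in a fractional power of its parameter is the power series method of Morgan et al. (1992); see also Stoer et al. (1998). Regularizing a curve by Sard's theorem is the idea of Chow et al. (1978), and dense trial directions are familiar from direct search (Audet and Dennis 2006). Our contribution is a way of combining these devices with MM updates that converges globally, with no assumption on the singularity and no knowledge of its type.

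Section 2 describes the model and the curves of penalized estimates. Section 3 gives the algorithm and the main theorem. Section 4 shows that the unmodified algorithms cannot satisfy the theorem, and Sect. 5 concludes. Proofs are given in the Appendix.

## 2 Linear regression characterization

Let $x_1,\dots,x_n\in\mathbb R^d$ be arbitrary, and put $x_{j0}=1$. Throughout, $i=1,\dots,g$, $j=1,\dots,n$, $k=1,\dots,d$, and $l=0,\dots,k-1$. Following Nguyen and McLachlan (2015), we write the $i$th component density at $x_j$ as

$$\lambda_{ij}=\prod_{k=1}^d\phi_1(r_{ijk};0,1/\kappa_{ik}),\qquad r_{ijk}=x_{jk}-\sum_{l=0}^{k-1}\beta_{ikl}x_{jl},$$

where $\kappa_{ik}=1/\sigma_{ik}^2$ is a conditional precision. By their Theorem 1, this parametrizes the Gaussian densities bijectively.

### 2.1 Covariance constraints

Fix a lower bound $\xi\ge0$ for the variances $\sigma_{ik}^2$. The choice $\xi=0$ gives the unconstrained problem. It is convenient to leave the weights unnormalized, so that $\psi=(\pi,\beta,\kappa)$ has $p=g(d+1)(d+2)/2$ free coordinates. Let $|\pi|=\sum_i\pi_i$, and define

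$$\mathcal O=\{\psi:\pi_i>0,\ \kappa_{ik}>0,\ \xi\kappa_{ik}<1\},$$

$$\mathcal O^+=\{\psi:\pi_i\ge0,\ |\pi|>0,\ \kappa_{ik}>0,\ \xi\kappa_{ik}\le1\}.$$

The parameter space is $\Psi=\{\psi\in\mathcal O^+:|\pi|=1\}$. With $f_j=\sum_i\pi_i\lambda_{ij}$, the log-likelihood is

$$\ell(\psi)=\sum_j\log(f_j/|\pi|).$$

It is analytic on a neighborhood of $\mathcal O^+$, and it is bounded above on $\mathcal O^+$ if $\xi>0$. It is unchanged by *normalization*, that is, by dividing $\pi$ by $|\pi|$.

### 2.2 Penalized likelihood

Let $c\in\mathbb R^p$ have positive entries $c_i$, $c_{ikl}$, and $c_{ik}$. For $t>0$, put

$$F(\psi;t,c)=\sum_j\log f_j-n(|\pi|-1)+tP_c(\psi),$$

where

$$P_c=\sum_i(c_i\log\pi_i-\pi_i)+\sum_{i,k,l}\Big(c_{ikl}\beta_{ikl}-\frac{\beta_{ikl}^2}{2}\Big)+\sum_{i,k}\big[c_{ik}\log\kappa_{ik}-\kappa_{ik}+\log(1-\xi\kappa_{ik})\big].$$

Penalties of this kind are commonly used against degeneracy; see Ciuperca et al. (2003). The function $P_c$ is bounded above on $\mathcal O$. Since $\log|\pi|\le|\pi|-1$,

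$$F\le\ell+tP_c,\quad\text{with equality if }|\pi|=1.\tag{1}$$

Write $\tau_{ij}=\pi_i\lambda_{ij}/f_j$, $N_i=\sum_j\tau_{ij}$, and $S_{ik}=\sum_j\tau_{ij}r_{ijk}^2$. The gradient $H(\psi;t,c)$ of $F$ with respect to $(\log\pi,\beta,\log\kappa)$ has entries

$$\begin{aligned}
H_i&=N_i-n\pi_i+t(c_i-\pi_i),\\
H_{ikl}&=\kappa_{ik}\sum_j\tau_{ij}r_{ijk}x_{jl}+t(c_{ikl}-\beta_{ikl}),\\
H_{ik}&=\frac{N_i-\kappa_{ik}S_{ik}}2+t\Big(c_{ik}-\kappa_{ik}-\frac{\xi\kappa_{ik}}{1-\xi\kappa_{ik}}\Big).
\end{aligned}\tag{2}$$

We write $\partial H$ for its Jacobian with respect to $\psi$. Because $c$ enters (2) only through the term $tc$, an approximate root is an exact root for a nearby penalty:

$$H(\psi;t,c')=0\quad\text{for}\quad c'=c-H(\psi;t,c)/t.\tag{3}$$

The next two lemmas describe the roots as $t\to0$.

**Lemma 1** *For each $L\in\mathbb R$, there is a compact semialgebraic set $\mathcal K\subset\mathcal O^+$ with the following property. If $\psi\in\mathcal O$, $\ell(\psi)\le L$, and $H(\psi;t,c)=0$ for some $t\in(0,1]$ and $c\in[1/2,3]^p$, then $\psi\in\mathcal K$. Moreover, $\pi_i\ge t/(2n+2)$ and $1-\xi\kappa_{ik}\ge t/(n+6)$.*

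**Lemma 2** *For each $L\in\mathbb R$, there are a rational vector $c\in(1,2)^p$, positive integers $e$ and $K$, a number $t_0>0$, and a finite family of curves $\chi:(0,t_0]\to\mathcal O\cap\mathcal K$, such that the following hold for $0<t\le t_0$.*

*(a) Each curve satisfies $H(\chi(t);t,c)=0$ and $\ell(\chi(t))<L$. The map $s\mapsto\chi(s^e)$ extends analytically to $s=0$.*

*(b) If $\|\psi-\chi(t)\|\le t^K$, then $\psi\in\mathcal O$ and $\partial H$ is invertible at $(\psi;t,c)$. At this point,*

$$\|H\|\le t^{-K}\|\psi-\chi(t)\|,\qquad\|\psi-(\partial H)^{-1}H-\chi(t)\|\le t^{-K}\|\psi-\chi(t)\|^2.$$

*(c) If $\psi\in\mathcal O$, $\ell(\psi)\le L$, and $\|H(\psi;t,c)\|\le t^2$, then some curve of the family satisfies $\|\psi-\chi(t)\|\le t^{-K}\|H(\psi;t,c)\|$.*

Thus, whatever the singularities of the likelihood, the penalized equations degenerate only polynomially in $t$. The algorithm will not need to know $c$, $e$, $K$, or $t_0$.

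## 3 Maximum likelihood estimation

We work in exact real arithmetic with elementary functions. A *pass* is a sweep through the data that uses $O(ngd^2)$ scalar operations, which is the cost of one iteration of the algorithm of Nguyen and McLachlan (2015). Evaluating $\ell$ or $H$ takes one pass.

### 3.1 Minorization–maximization cycles

Fix $\delta>0$, and let $\alpha_{jkl}=(x_{jl}^2+\delta)/\sum_{l'<k}(x_{jl'}^2+\delta)$. An *MM cycle* at $(t,c)$ computes $\tau_{ij}$ at the current point and sets

$$\pi_i^+=\frac{N_i+tc_i}{n+t},\qquad\beta_{ikl}^+=\beta_{ikl}+\frac{H_{ikl}}{t+\kappa_{ik}\sum_j\tau_{ij}x_{jl}^2/\alpha_{jkl}}.\tag{4}$$

Let $S_{ik}^+$ be computed from $\beta^+$ and the same $\tau_{ij}$. With $A=N_i/2+tc_{ik}$, $B=S_{ik}^+/2+t$, and $D=B+\xi(A+t)$, the cycle ends by setting

$$\frac1{\kappa_{ik}^+}=\frac{D+\sqrt{D^2-4AB\xi}}{2A}.\tag{5}$$

For $t=\xi=0$, these formulas reduce to updates (16)–(18) of Nguyen and McLachlan (2015). Those authors enforce the variance bound by adding $\xi$ to each updated variance. We use (5) instead, because the addition can lower the likelihood, as it does when $g=1$ and the initial value is the ML estimate.

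**Lemma 3** *Let $t>0$ and $c\in(1,2)^p$. From any point of $\mathcal O$, repeated MM cycles remain in $\mathcal O$, never decrease $F$, and satisfy $H\to0$.*

### 3.2 Extrapolation

A Newton step $\psi\mapsto\psi-(\partial H)^{-1}H$ can be taken without forming a matrix. Let $\Lambda$ denote coordinatewise multiplication by $(\pi,1,\kappa)$. Then $W=(\partial H)\Lambda$ is the Hessian of $F$ in the logarithmic coordinates, so it is symmetric. The vector $Wu$ is the derivative of (2) in the direction $\Lambda u$, and can be accumulated in one pass (compare Pearlmutter 1994). Indeed, the corresponding derivative of $\tau_{ij}$ is $\tau_{ij}(a_{ij}-\sum_{i'}\tau_{i'j}a_{i'j})$, where

$$a_{ij}=u_i+\sum_k\Big[\frac{u_{ik}}2(1-\kappa_{ik}r_{ijk}^2)+\kappa_{ik}r_{ijk}\sum_lu_{ikl}x_{jl}\Big].$$

We apply at most $p$ conjugate gradient iterations to $W^2u=-WH$, and move to $\psi+\Lambda u$. If $W$ is invertible, this is exactly the Newton step (Hestenes and Stiefel 1952). It costs $O(p)$ passes.

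Now let $R\ge2$ and $1\le e\le R$ be integers, let $0<t\le2^{-R}$, and let $z\in\mathcal O$. To *correct* a point at level $t'$ means to apply $\lceil3\log_2R\rceil$ Newton steps for $H(\cdot;t',c)$. Put

$$s=t^{1/e},\qquad q=eR,\qquad s_h=s(1-ht^R)\quad(h=0,\dots,q-1).$$

Since $eqt^R\le R^32^{-R^2}\le1/2$, each $s_h^e$ lies in $[t/2,t]$. Let $z_h$ be the result of correcting $z$ at level $s_h^e$, and form the Lagrange extrapolant

$$\tilde z=\sum_{h=0}^{q-1}z_h\prod_{h'\ne h}\frac{s^2-s_{h'}}{s_h-s_{h'}}.\tag{6}$$

Finally, let $z^+$ be the result of correcting $\tilde z$ at level $t^2$. We regard $z^+$ as undefined if this computation leaves $\mathcal O$ or divides by zero.

### 3.3 The algorithm

Fix two sequences, neither of which depends on the data.

- The pairs $(c_R,e_R)$, $R\ge2$, satisfy $e_R\le R$ and visit every element of $(\mathbb Q\cap(1,2))^p\times\{1,2,\dots\}$ infinitely often.
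- The vectors $v_1,v_2,\dots$ are dense in $[-1,1]^p$. A Kronecker sequence will do.

The algorithm maintains an estimate $\hat\psi$, initially $\psi^{(0)}\in\Psi\cap\mathcal O$. To *offer* a point $z\in\mathcal O$ means to replace $\hat\psi$ by the normalization of $z$ if $\ell(z)>\ell(\hat\psi)$. Round $R=2,3,\dots$ uses $(c,e)=(c_R,e_R)$ and has four steps.

1. **MM step.** Set $t=2^{-R}/(1+|P_c(\hat\psi)|)$ and $z=\hat\psi$. Apply MM cycles to $z$, offering each result, until $\|H(z;t,c)\|\le t^R$.

2. **Probe.** Take the next unused vector $v$. If $\hat\psi+v/R\in\mathcal O$, evaluate $\ell$ at this *probe*. Let $b$ be the largest value of $\ell$ among $\hat\psi$ and the probes of the current round.

3. **Extrapolation.** Compute $z^+$ as in Sect. 3.2.

4. **Test.** Check that $z^+$ is defined and that

$$\|H(z^+;t^2,c)\|\le t^{2R},\qquad\|z^+-z\|\le t^{1/R},\tag{7}$$

$$\ell(z^+)>\ell(z),\qquad\ell(z^+)\ge b-t^{1/R}.\tag{8}$$

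If the test succeeds, offer $z^+$, replace $(z,t)$ by $(z^+,t^2)$, and return to Step 2. Otherwise, offer the best probe of the round, if there is one, and begin the next round.

Step 1 terminates by Lemma 3. No matrix is formed, factorized, or inverted. The sum (6) can be accumulated term by term, so only $O(p)$ numbers need be stored besides the data.

Let $\psi^{(m)}$ be the value of $\hat\psi$ after $m$ passes. Every pass is counted, including those inside Newton steps and those of unsuccessful rounds.

**Theorem 1** *Let the sample and the initial value $\psi^{(0)}\in\Psi\cap\mathcal O$ be arbitrary. Then $\ell(\psi^{(m)})$ is nondecreasing. Suppose that $\xi>0$, or that $\xi=0$ and $\ell(\psi^{(m)})$ does not tend to infinity. Then there are a local maximizer $\psi^*$ of $\ell$ over $\Psi$, and constants $C>0$ and $\rho>1$, such that*

$$\|\psi^{(m)}-\psi^*\|\le C\exp(-\rho^m)\qquad\text{for all }m.\tag{9}$$

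*In particular, accuracy $\epsilon$ is attained in $O(\log\log(1/\epsilon))$ passes and scalar operations as $\epsilon\to0$.*

The constants depend on the sample, the initial value, and the fixed choices above.

To compare Theorem 1 with Theorem 3 of Nguyen and McLachlan (2015), take $\xi=0$ and assume, as they do, that the sequence has a limit point with positive weights and variances. The log-likelihood is then bounded along the sequence. Hence that point is a local maximizer as well as a stationary point, and the whole sequence converges to it at rate (9). For $\xi>0$, no assumption is needed.

The probes play no part in producing the rate; they only exclude limits that are not maximizers. Widening the search gives the following variant.

**Corollary 1** *Let $\xi>0$, and take the probes in turn from a sequence that is dense in $\mathcal O$. Then (9) holds with $\psi^*$ a global maximizer of $\ell$ over $\Psi$.*

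## 4 Comparison with the unmodified algorithms

Both conclusions of Theorem 1, the rate and the maximality of the limit, can fail for the original algorithms. They can fail on an open set of initial values, so random initialization is not a remedy.

**Theorem 2** *Let $d=1$, $g=2$, and $\xi=0$. There is a sample whose log-likelihood has a stationary point $\psi^*$, with positive weights and distinct components, that is not a local maximizer and has the following property. For the MM algorithm of Nguyen and McLachlan (2015), and also for the EM algorithm, there is a nonempty open set of initial values in $\Psi$ from which*

$$\psi^{(m)}\to\psi^*\qquad\text{and}\qquad\liminf_{m\to\infty}m\|\psi^{(m)}-\psi^*\|>0.$$

## 5 Conclusions

We have shown that a GMM can be fitted monotonically, without matrix operations or randomization, by an algorithm whose error decays doubly exponentially on every sample. The only exception is divergence of the likelihood, which a lower bound on the variances rules out. Ties, symmetries, and over-specification of $g$ need no separate treatment.

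The result is asymptotic. We have no explicit bound on the number of unsuccessful rounds, the constants may be very large, and Corollary 1 rests on an exhaustive search. The extrapolation (6) also amplifies rounding errors, so an implementation would need increasing precision. We have not run simulations, and we make no claim about running times at ordinary tolerances.

The Gaussian form enters the proof of Theorem 1 only through analyticity and Lemmas 1 and 3. It would be of interest to establish their analogues for mixtures of $t$-distributions.

## Appendix

### Proof of Lemma 1

Constants in this proof depend only on the sample, $g$, $\xi$, and $L$. The equations $H_i=0$ and $H_{ik}=0$ read

$$\pi_i=\frac{N_i+tc_i}{n+t},\qquad\frac{N_i}2+tc_{ik}=\kappa_{ik}\Big(\frac{S_{ik}}2+t+\frac{t\xi}{1-\xi\kappa_{ik}}\Big).\tag{10}$$

The first gives $1/2\le|\pi|\le1+3g$ and $\pi_i\ge t/(2n+2)$. The second gives $t\xi\kappa_{ik}/(1-\xi\kappa_{ik})\le n/2+3$. This implies $1-\xi\kappa_{ik}\ge t/(n+6)$ when $\xi\kappa_{ik}\ge1/2$, and that inequality is trivial otherwise.

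The equations $H_{ikl}=0$ say that $\beta_{ik}$ is the weighted least squares solution of the system

$$\sum_l\beta_{ikl}x_{jl}=x_{jk}\quad(j\le n),\qquad\beta_{ikl}=c_{ikl}\quad(l<k),$$

with positive weights $\kappa_{ik}\tau_{ij}$ and $t$. This system has full column rank. By Cramer's rule and the Cauchy–Binet formula, its weighted least squares solution is a convex combination of the solutions of its nonsingular square subsystems (Ben-Tal and Teboulle 1990). Those solutions do not depend on the weights. Hence $\beta$ and the residuals are bounded, and $S_{ik}\le CN_i$.

If $\xi\kappa_{ik}\le1/2$, then (10) gives

$$(N_i+t)/2\le\kappa_{ik}\,[CN_i/2+t(1+2\xi)].$$

Otherwise $\kappa_{ik}>1/(2\xi)$. In both cases $\kappa_{ik}$ is bounded away from zero. If $\xi>0$, then also $\kappa_{ik}\le1/\xi$, and the proof is complete.

It remains to bound $\kappa_{ik}$ above when $\xi=0$. If $N_i<t/g$, then (10) gives $\kappa_{ik}\le4$. If $N_i\ge t/g$, it gives

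$$\sum_j\tau_{ij}\kappa_{ik}r_{ijk}^2\le(1+6g)N_i\qquad\text{for every }k.\tag{11}$$

For each $j$, choose $i$ with $\tau_{ij}\ge1/g$. Then $N_i\ge1/g$, so $\pi_i\ge1/(g(n+1))$, and (11) bounds each $\kappa_{ik}r_{ijk}^2$. Thus every $f_j$ is bounded away from zero. Since $\ell\le L$ and $|\pi|$ is bounded, every $f_j$ is also bounded above.

Now take any $i$ with $N_i\ge t/g$. Summing (11) over $k$ shows that some $j$ satisfies $\sum_k\kappa_{ik}r_{ijk}^2\le d(1+6g)$. For this $j$,

$$\prod_k\kappa_{ik}^{1/2}\le C\lambda_{ij}=Cf_j\frac{\tau_{ij}}{\pi_i}\le Cf_j\frac{N_i}{\pi_i}\le C(n+1)f_j.$$

Each factor on the left is bounded below, so each is bounded above. ∎

### Proof of Lemma 2

We use three standard facts about globally subanalytic sets and functions, which we call *definable*; see van den Dries and Miller (1996).

- **S1** Semialgebraic sets are definable. So is the restriction to a compact semialgebraic set of a function analytic near that set. Definability is preserved by Boolean operations, products, projections, closures, and passage to connected components. Hence it is preserved by rational operations and by suprema over definable sets.
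- **S2** A definable subset of $\mathbb R^N$ has dimension less than $N$ if and only if it has empty interior. A nonempty definable set $E$ satisfies $\dim(\overline E\setminus E)<\dim E$.
- **S3** A definable function of $t>0$ is given, for small $t$, by a convergent series $\sum_{h\ge h_0}a_ht^{h/e}$, where $h_0$ and $e\ge1$ are integers.

Let

$$Z=\{(\psi,t,c)\in\mathcal O\times(0,1]\times[1,2]^p:H(\psi;t,c)=0,\ \ell(\psi)\le L\}.$$

By Lemma 1, $\psi\in\mathcal K$ on $Z$. Apart from the rational terms $t\xi\kappa_{ik}/(1-\xi\kappa_{ik})$, the functions $H$ and $\ell$ are analytic near $\mathcal K$. Hence $Z$ is definable. So is the set $E$ of pairs $(t,c)$ over which $Z$ has a point with $\det\partial H=0$ or $\ell=L$.

For fixed $t$, the equation $H=0$ says that $c=G_t(\psi)$, where $G_t=-H(\cdot;t,0)/t$ is a smooth map from $\mathcal O\subset\mathbb R^p$ to $\mathbb R^p$. The critical values of $G_t$ form a null set by Sard's theorem. The set $\{\ell=L\}$ is null because $\ell$ is analytic and nonconstant on the connected set $\mathcal O$, so its image under $G_t$ is null as well.

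Every $t$-section of $E$ is therefore null. By S2, $\dim E\le p$, and the closed set $\overline E\cap\{t=0\}$ has dimension less than $p$. We can thus choose a closed ball $U\subset(1,2)^p$ with rational center $c$, and a number $t_0>0$, such that $(0,t_0]\times U$ does not meet $E$. We decrease $t_0$ below whenever necessary.

Over $(0,t_0]\times U$, the projection of $Z$ is a local homeomorphism, by the implicit function theorem. It is also proper, because Lemma 1 confines $\psi$ to a compact subset of $\mathcal O$ when $t$ is bounded away from zero. Its base is convex, so it is a trivial covering with finitely many sheets (possibly none). These are graphs of smooth definable maps $\chi(t,c')$, on which $\ell<L$.

Put $\chi(t)=\chi(t,c)$. These curves are bounded, so S3 gives (a), with a common denominator $e$.

For each $t$, the maximum of $\|(\partial H)^{-1}\|$ over the sheets and over $c'\in U$ is finite. It is a definable function of $t$, so by S3 it is at most $t^{-K_0}$ for some integer $K_0\ge0$. Set $K=K_0+5$.

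By Lemma 1, the distance from $\chi(t)$ to the boundary of $\mathcal O$ is at least a constant times $t$. For small $t$, the ball of radius $t^2$ about $\chi(t)$ therefore lies in $\mathcal O$. On this ball, (2) shows that the first two derivatives of $H$ in $\psi$ have norm at most $t^{-4}$. It follows that $\|(\partial H)^{-1}\|\le2t^{-K_0}$ on the ball of radius $t^K$. Taylor's formula now gives both bounds in (b).

For (c), the vector $c'$ of (3) lies within $t$ of $c$, and so belongs to $U$. Hence $\psi=\chi(t,c')$ for some sheet. Since $\partial\chi/\partial c'=-t(\partial H)^{-1}$ and $U$ is convex,

$$\|\psi-\chi(t)\|\le t^{1-K_0}\|c'-c\|\le t^{-K}\|H(\psi;t,c)\|.\qquad∎$$

### Proof of Lemma 3

Let $\tau_{ij}$ be computed at $\psi$, and put

$$Q(\psi')=\sum_{i,j}\tau_{ij}\log(\pi_i'\lambda_{ij}')-n|\pi'|+tP_c(\psi').$$

By Jensen's inequality, $F(\psi')-F(\psi)\ge Q(\psi')-Q(\psi)$. The functions $F$ and $Q$ have the same gradient at $\psi$.

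The first update in (4) is the unique maximizer of $Q$ in $\pi$. Next, the Cauchy–Schwarz inequality gives $(\sum_lx_{jl}\Delta_l)^2\le\sum_lx_{jl}^2\Delta_l^2/\alpha_{jkl}$, as in Becker et al. (1997). Adding $\Delta$ to $\beta_{ik}$ therefore increases $Q$ by at least

$$\sum_l\Big[H_{ikl}\Delta_l-\frac12\Big(t+\kappa_{ik}\sum_j\frac{\tau_{ij}x_{jl}^2}{\alpha_{jkl}}\Big)\Delta_l^2\Big].$$

The second update in (4) uniquely maximizes this expression. Finally, (5) gives the unique maximizer of the strictly concave function $A\log\kappa-B\kappa+t\log(1-\xi\kappa)$, which is the part of $Q$ that depends on $\kappa_{ik}$.

A cycle is thus a continuous map of $\mathcal O$ into itself. It increases $F$ strictly unless no coordinate moves, in which case $H=0$.

By (1),

$$F\le\frac n2\sum_{i,k}\max(\log\kappa_{ik},0)+tP_c.$$

The right side is a sum of functions of single coordinates, each bounded above and tending to $-\infty$ at both ends of its range. The superlevel sets of $F$ are therefore compact in $\mathcal O$. The values of $F$ along the cycles converge, so by continuity a cycle cannot increase $F$ at any limit point. Thus $H$ vanishes at every limit point, and $H\to0$. ∎

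### Proof of Theorem 1

Monotonicity follows from the definition of an offer. Under either hypothesis, $\ell(\psi^{(m)})$ increases to a finite limit $L$, and every point that is ever offered has $\ell\le L$.

**Some round never ends.** Suppose that every round ends. The best probe of each round is then offered, so $b\le L$ at all times. Apply Lemma 2 to $L$, and consider the infinitely many rounds in which $(c_R,e_R)$ is the pair $(c,e)$ of that lemma.

Below, $C$ denotes constants that do not depend on $R$ or $t$. Estimates stated for large $R$ are uniform over $0<t\le2^{-R}$.

Let $\psi^\circ$ be the estimate at the start of such a round. By (1) and the choice of $t$, we have $F(\psi^\circ;t,c)\ge\ell(\psi^\circ)-2^{-R}$. By Lemma 3 and (1), the output $z$ of Step 1 satisfies

$$L\ge\ell(z)\ge\ell(\psi^\circ)-2^{-R}-t\sup P_c.$$

Hence $\ell(z)\to L$ as $R\to\infty$. For large $R$, Lemma 2(c) supplies a curve $\chi$ with

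$$\|z-\chi(t)\|\le t^{R-K}.\tag{12}$$

There are finitely many curves, and $\ell$ is Lipschitz near $\mathcal K$. So, for large $R$, this curve has $\ell(\chi(0))=L$. By Lemma 2(a), the function $L-\ell(\chi(s^e))$ is analytic at zero and positive for small $s>0$. There are therefore $a,\gamma>0$, depending only on the curve, such that

$$L-\ell(\chi(t))=at^\gamma(1+o(1))\qquad(t\to0).\tag{13}$$

We claim that, for large $R$, condition (12) implies that the test succeeds and that $(z^+,t^2)$ again satisfies (12). By induction the round then never ends, which is a contradiction.

First consider a correction at level $t'$. By Lemma 2(b), a Newton step replaces the quantity $(t')^{-K}\|\psi-\chi(t')\|$, when it is at most one, by at most its square. A correction consists of $\lceil3\log_2R\rceil$ steps. Hence

$$\text{a correction at level }t'\text{ reduces an error of at most }(t')^{K+1}\text{ to at most }(t')^{R^3}.\tag{14}$$

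Write $X(s)=\chi(s^e)$. This map is Lipschitz near zero, and $q\le R^2\le1/t$ for $R\ge4$. Since $s_h^e\ge t/2\ge t^2$, for large $R$ we have

$$\|z-X(s_h)\|\le t^{R-K}+Cqt^R\le t^{2K+2}\le(s_h^e)^{K+1}.$$

By (14), $\|z_h-X(s_h)\|\le t^{R^3}$.

The nodes $s_h$ and the point $s^2$ lie in $[0,s]$, and distinct nodes are at least $st^R$ apart. Each coefficient in (6) thus has modulus at most $t^{-R(q-1)}$. Replacing every $z_h$ by $X(s_h)$ changes (6) by at most

$$q\,t^{R^3-R(q-1)}\le qt^R.$$

By Cauchy's estimates, $\|X^{(q)}\|/q!\le C^{q+1}$ on a fixed interval about zero, for all $q$. The Lagrange remainder formula, applied to each coordinate, bounds the remaining error by $C^{q+1}s^q=C(C^et)^R$, after enlarging $C$. As $e$ is fixed, for large $R$ we obtain

$$\|\tilde z-\chi(t^2)\|\le qt^R+C(C^et)^R\le(t^2)^{K+1}.$$

By Lemma 2(b) and (14), the point $z^+$ is defined, and

$$\|z^+-\chi(t^2)\|\le t^{2R^3}.\tag{15}$$

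This gives (12) for $(z^+,t^2)$.

It remains to check the test. By Lemma 2(b), $\|H(z^+;t^2,c)\|\le t^{2R^3-2K}$. By (12), (15), and the Lipschitz property of $X$, we have $\|z^+-z\|\le Ct^{1/e}$. These bounds imply (7) for large $R$. By (12), (13), and (15), for large $R$,

$$L-\ell(z)\ge at^\gamma/2,\qquad L-\ell(z^+)\le Ct^{2\gamma}.$$

Since $b\le L$, these imply (8) for large $R$. This proves the claim.

**Convergence.** Now let $R$ be the round that never ends. We use only the fact that all its tests succeed, since its parameters need not be those of Lemma 2.

Let $(z^{[N]},t_N)$ be the pair $(z,t)$ after $N$ successful tests. Then $t_N^{1/R}\le2^{-2^N}$ and $\ell(z^{[N]})\le L$. Also, $\|H(z^{[N]};t_N,c_R)\|\le t_N^R\le t_N/4$. By (3) and Lemma 1, every $z^{[N]}$ lies in $\mathcal K$. The second inequality of (7) shows that $z^{[N]}$ converges to some $z^*\in\mathcal K$, with

$$\|z^{[N]}-z^*\|\le2\cdot2^{-2^N}.$$

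By (8), $\ell(z^{[N]})$ increases strictly to $\ell(z^*)$. Letting $N\to\infty$ in the second inequality of (8) shows that every estimate and every probe of this round has $\ell\le\ell(z^*)$. Hence $L=\ell(z^*)$.

If the estimate at the end of Step 1 has log-likelihood $L$, it is never replaced, and we call it $\psi^*$. Otherwise, for all large $N$, the estimate after $N$ successful tests is the normalization of $z^{[N]}$, and we let $\psi^*$ be the normalization of $z^*$. Normalization is Lipschitz on $\mathcal K$. In both cases, therefore, $\ell(\psi^*)=L$ and the error after $N$ tests is at most $C2^{-2^N}$.

Only finitely many operations precede the first test of this round. Each repetition of Steps 2–4 uses at most $M=O(pR^2\log R)$ passes and a bounded number of further operations. Thus (9) holds for any $\rho\in(1,2^{1/M})$, and the operation count follows.

**Maximality.** Let $\zeta\in\mathcal O$ satisfy $\|\zeta-\psi^*\|<1/R$. Every tail of $v_1,v_2,\dots$ is dense in $[-1,1]^p$, and $\hat\psi\to\psi^*$. Hence a subsequence of the probes of round $R$ converges to $\zeta$, and $\ell(\zeta)\le L=\ell(\psi^*)$. Since $\mathcal O$ is dense in $\mathcal O^+$ and $\ell$ is continuous there, $\psi^*$ is a local maximizer over $\Psi$. ∎

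### Proof of Corollary 1

The location of the probes was used only in the last paragraph of the preceding proof. The probes of the final round are now dense in $\mathcal O$, so $\ell\le\ell(\psi^*)$ on all of $\mathcal O^+$. ∎

### Proof of Theorem 2

We first construct a degenerate stationary point for a probability measure, then pass to a sample, and finally study the iterations.

**A degenerate stationary point.** Use the coordinates $(\pi_1,\mu_1,\mu_2,\sigma_1^2,\sigma_2^2)$, and write $f$ for the mixture density. Let $\psi^*$ have equal weights, means $a$ and $-a$, and unit variances, where $a>0$. Let $\nu_0$ be the corresponding distribution. The posterior probability of the first component is $\tau(x)=1/(1+e^{-2ax})$, which is transcendental over $\mathbb R(x)$.

Call a probability measure $\nu$ with finite moments *admissible* if the six functions $\tau x^h$ and $(1-\tau)x^h$, $0\le h\le2$, have the same integrals under $\nu$ as under $\nu_0$. For a direction $v$, let $\Delta_v(x)$ be the derivative of $\log[\tau/(1-\tau)]$ along $v$. This is a polynomial of degree at most two.

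For admissible $\nu$, differentiation shows that $\psi^*$ is stationary for $\int\log f\,d\nu$, with Hessian form

$$\mathcal H_\nu(v)=-I(v)+\int\tau(1-\tau)\Delta_v^2\,d\nu.\tag{16}$$

Here $I$ is the complete-data information, which is positive definite and does not depend on $\nu$. For $\nu_0$, the form (16) equals $-\int(\partial_v\log f)^2d\nu_0$. It is negative definite, by the transcendence of $\tau$.

Let $w>0$ solve $w\coth(aw)=a+1/a$, and put $\eta=1-(1+a^2)/w^2$. As $a\to\infty$, $w$ differs from $a+1/a$ by an exponentially small amount, so $\eta\sim a^{-2}$. For large $a$, let $\nu_1$ put mass $\eta$ at zero and mass $(1-\eta)/2$ at each of $\pm w$. This measure is symmetric, with $\int x^2d\nu_1=1+a^2$ and $\int x\tanh(ax)\,d\nu_1=a$. It is therefore admissible. In the direction of $\sigma_1^2$,

$$\mathcal H_{\nu_1}(v)\ge-\frac14+\frac{\eta(a^2-1)^2}{16}.$$

Fix $a$ so large that this is positive. Some proper convex combination $\nu$ of $\nu_0$ and $\nu_1$ then has a negative semidefinite Hessian with a nonzero kernel $V$.

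The absolutely continuous part of $\nu$ has a density bounded away from zero on $[0,1]$. Given finitely many linearly independent analytic functions, we can change their integrals by any sufficiently small prescribed amounts. To do so, add a linear combination of them to the density on $[0,1]$; their Gram matrix on that interval is invertible. We make two such changes, each time preserving the six integrals above, and hence the total mass.

First, adjoin the five functions $\tau(1-\tau)x^h$, $0\le h\le4$. The eleven functions are independent, by the transcendence of $\tau$. By (16), the map $v\mapsto\Delta_v$ is injective on $V$. Choose $\dim V-1$ points $y_h$ for which the functionals $v\mapsto\Delta_v(y_h)$ are independent on $V$. Change the five new integrals so as to subtract a small positive multiple of $\sum_h\Delta_v(y_h)^2$ from (16). The Hessian remains negative semidefinite, and its kernel is now spanned by a single vector $v$, with $\Delta_v\neq0$.

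Second, adjoin $\partial_v^3\log f$. This is a polynomial in $x$ and $\tau$, of degree three in $\tau$, with leading coefficient $2\Delta_v^3$. It is therefore independent of the eleven earlier functions, and we can make its integral nonzero without changing theirs.

**Passage to a sample.** We use an averaging argument in the spirit of Seymour and Zaslavsky (1984). Let $1,Y_1,\dots,Y_{11}$ be a basis for the span of the twelve functions. The perturbations just described show that $\bar Y=\int Y\,d\nu$ is interior to the convex hull of $Y(\mathbb R)$.

The derivatives of $Y_1,\dots,Y_{11}$ are linearly independent. Hence the average of $Y$ over eleven variable points has an invertible Jacobian somewhere, and its range contains a ball about some vector $Y^\circ$. Write $\bar Y=\theta Y^\circ+(1-\theta)\tilde Y$, with $\theta>0$ small and rational and with $\tilde Y$ in the convex hull. Approximate $\tilde Y$ by a rational convex combination of values of $Y$, and cancel the error by moving the eleven points.

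The result is a finitely supported measure with rational masses and the same twelve integrals as $\nu$. It is the empirical measure of a sample. For this sample, $\psi^*$ is stationary, the Hessian is negative semidefinite with a one-dimensional kernel, and the third derivative along the kernel is nonzero. By the Morse lemma with parameters, there are smooth coordinates $(u,y)\in\mathbb R\times\mathbb R^4$, centered at $\psi^*$, in which

$$\ell-\ell(\psi^*)=u^3-\|y\|^2.$$

In particular, $\psi^*$ is not a local maximizer.

**The iterations.** Let $T$ be one EM iteration, or two consecutive iterations of the MM algorithm. The map $T$ is smooth and fixes $\psi^*$.

When $d=1$, each iteration of either algorithm maximizes Jensen's minorizer exactly over a block of the original coordinates. Near $\psi^*$, that minorizer is strongly concave and has the same gradient as $\ell$ at the current point. The step length is therefore comparable to the norm of the block gradient, and the gain in $\ell$ is at least a constant times its square. The blocks of $T$ cover all coordinates, and $\nabla\ell$ is locally Lipschitz. Thus, near $\psi^*$,

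$$\|T\psi-\psi\|\le C\|\nabla\ell(\psi)\|,\qquad\ell(T\psi)-\ell(\psi)\ge\|\nabla\ell(\psi)\|^2/C.\tag{17}$$

These inequalities persist in the coordinates $(u,y)$, with a different constant.

Write $T(u,y)=(u',y')$. The first inequality of (17) gives $T(u,0)=(u,0)+O(u^2)$. Expanding the second to second order at points $(0,y)$ shows that $\partial y'/\partial y$ has norm less than one at the origin. Hence, near the origin and for some $\vartheta<1$,

$$\|y'\|\le\vartheta\|y\|+Cu^2,\qquad|u'-u|\le C(u^2+\|y\|).$$

Choose $A$ with $\vartheta A+C<A$, and consider the nonempty open set

$$\mathcal U=\{u<0,\ \|y\|<Au^2,\ u^3-\|y\|^2>-\epsilon^3\}.$$

On $\mathcal U$ we have $|u|<\epsilon$, $u'=u+O(u^2)$, and $\|y'\|\le(\vartheta A+C)u^2$. Since $\ell$ does not decrease, $T$ maps $\mathcal U$ into itself when $\epsilon$ is small.

Along any orbit in $\mathcal U$, (17) forces $\nabla\ell\to0$, so the orbit converges to $\psi^*$. Finally, $u'=u+O(u^2)$ gives $1/|u'|\le1/|u|+C$. Thus $|u|$ is at least a positive constant times $1/m$ after $m$ applications of $T$. The intermediate MM iterates differ from these points by $O(u^2)$, so the same conclusions hold for them. ∎
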